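# The Worst-Case Precision of Attractor-Based Relaxations that Preserve Ising Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

An attractor-based relaxation adds an even, strictly concave function of each variable to a quadratic energy on the $n$-dimensional cube. It reproduces the one-flip minima of an Ising problem when the attractor is weaker than a margin of the coupling matrix. We determine how far this requirement can be eased, in the worst case, by choosing new couplings, fields and attractors on the same $n$ variables. We construct Ising problems for which every such relaxation with the correct local minima has two nonzero couplings whose magnitudes differ by a factor of $2^{(1/4-o(1))n^2\log_2 n}$. An attractor shared by all spins must be weaker than the largest coupling by the same factor. The constant $1/4$ is optimal. Hence the worst-case word length for integer couplings is $(1/4+o(1))n^2\log_2 n$ bits, compared with $(1/2+o(1))n\log_2 n$ for a single threshold gate.

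## 1. Introduction

Many solvers for the Ising problem replace the spins by continuous variables and descend a smooth energy. Banerjee, Mahapatra and Chaudhury (2026) give conditions under which this leaves the local minima unchanged. They add a concave *attractor* to the energy $-\frac12x^\top Jx$ on a cube. Their landscape equivalence theorem says that the resulting local minima are exactly the one-flip minima, provided the attractor is weaker than a margin $\gamma(J)$.

Their general lower bound on $\gamma(J)$ is one unit in the last stored digit of $J$. Since only the set of minima has to be preserved, there seems to be much room to do better. One could replace $J$ by a better-conditioned matrix, add external fields, or give each spin its own attractor. One could even use a strong attractor to stabilize states that the new couplings leave unstable. This paper determines what all these changes together can achieve in the worst case.

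**Related Work.** Coefficient range is a practical limit on Ising hardware (Radons et al., 2026). Mücke, Gerlach and Piatkowski (2023) give methods that compress it while keeping a global optimum. Kaznatcheev, Cohen and Jeavons (2020) study the smallest integer representation with a prescribed set of improving flips. Their exponentially long improving paths force exponentially large weights. A path has at most $2^n$ states, so this argument can force only $O(n)$ bits.

The stability of a single spin is a linear threshold condition. For one threshold gate, $(1/2+o(1))n\log n$ bits per weight are sufficient (Muroga, Toda and Takasu, 1961) and sometimes necessary (Håstad, 1994; Alon and Vũ, 1997). Podolskii (2009) extended Håstad's method to obtain weights $n^{\Omega(n^d)}$ for polynomial threshold functions of fixed degree $d$. For $d=2$ this has the same order as our bound, but it assumes that the sign of a quadratic polynomial is prescribed at every state. A list of local minima involves only comparisons between adjacent states. It does not even record which spin is unstable at a state outside the list.

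We use Håstad's theorem as a black box. Our exchange argument adapts the hiding-set method for counting linear inequalities (Jeroslow, 1975; Kaibel and Weltge, 2015). Our way of selecting sets of spins follows Bloom (1970). The upper bound is the classical determinant argument for threshold gates, applied to all couplings at once.

**Our Work.** We consider relaxations with arbitrary symmetric couplings, arbitrary fields, even and strictly concave attractors, and no auxiliary variables. There are three main results.

- **Rigidity from the minima alone.** We construct instances on which the set of minima forces almost every spin to enforce its own stability, whatever the attractor strengths (Lemma 3.4).
- **A sharp precision theorem.** On these instances, the nonzero couplings of every minima-preserving relaxation span a factor of $2^{\frac14n^2\log n-O(n^2\log\log n)}$ (Theorem 3.6). Integer couplings of size at most $2^{\frac14n^2\log n}$ suffice for every instance (Proposition 3.2).
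- **A consequence for gradient methods.** Every such relaxation has a starting corner from which unperturbed projected gradient descent needs $2^{(1/4-o(1))n^2\log n}$ steps, when the step size is at most the reciprocal of the largest coupling (Corollary 3.9).

We know of no earlier lower bound beyond order $n\log n$ bits for preserving a set of one-flip minima.

## 2. Preliminaries

**Notations:** Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, $\mathbb H_n=\{-1,1\}^n$ and $\mathbb Q_n=[-1,1]^n$. For a matrix $K$, let $\|K\|=\max_{i,j}|K_{ij}|$, and let $K_i$ be its $i$-th row. For a vector $v$ and an index set $S$, let $v(S)=\sum_{j\in S}v_j$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$.

**Ising Model:** A *coupling matrix* is a real symmetric matrix with zero diagonal. The one-flip minima of $-\frac12s^\top Js$ form the set
$$\operatorname{loc}(J)=\{s\in\mathbb H_n:\ s_i(Js)_i\ge0\text{ for all }i\}.$$
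For $J\ne0$, the *margin* $\gamma(J)$ is the smallest nonzero value of $|(Js)_i|$ over all $s\in\mathbb H_n$ and $i\in[n]$. We call $J$ *tie-free* if no local field $(Js)_i$ is zero.

**Threshold Gates:** We use the following weak form of Håstad's result.

**Theorem 2.1** (Håstad, 1994). *There is a constant $c_0$ such that, for every sufficiently large power of two $m$, some linear threshold function $g:\mathbb H_m\to\{-1,1\}$ has the following property. If integers $w_0,\dots,w_m$ satisfy $g(x)\,(w_0+\sum_lw_lx_l)>0$ for all $x\in\mathbb H_m$, then*
$$\max_l|w_l|\ge\Lambda_m:=2^{\frac12m\log m-c_0m}.$$

## 3. Precision of Minima-Preserving Relaxations

The proofs for this section are in Appendix A.

### 3.1. Class of Relaxations

A *relaxation* is a function
$$\mathcal H(x)=-\tfrac12x^\top Kx-h^\top x+\sum_{i=1}^nf_i(x_i),\qquad x\in\mathbb Q_n. \tag{1}$$
Here $K$ is a coupling matrix, $h\in\mathbb R^n$, and each attractor $f_i$ is even, strictly concave and continuously differentiable on $[-1,1]$. The *strength* of $f_i$ is $a_i=-f_i'(1)>0$. We say that $\mathcal H$ *preserves* $J$ if its set of local minimizers over $\mathbb Q_n$ is exactly $\operatorname{loc}(J)$.

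Rescaling reduces a cube $[-\lambda,\lambda]^n$ to this case without changing $K$. The strength then becomes $-f_i'(\lambda)/\lambda$. The relaxations of Banerjee et al. have $K=J$, $h=0$, and a common attractor of strength less than $\gamma(J)$. We impose none of these restrictions.

The *slack* of spin $i$ at a corner $s$ is the inward derivative of $\mathcal H$ in coordinate $i$:
$$\sigma_i(s)=a_i+s_i(Ks+h)_i. \tag{2}$$
For any $a\in\mathbb R^n$, we say that the triple $(K,h,a)$ *realizes* the set $\{s\in\mathbb H_n:\sigma_i(s)>0\text{ for all }i\}$. The next lemma is a small extension of the corner analysis of Banerjee et al.

**Lemma 3.1.** *The set of local minimizers of (1) is the set realized by $(K,h,a)$.*

### 3.2. A Universal Upper Bound

**Proposition 3.2.** *For every real coupling matrix $J\ne0$ on $n$ spins, there is an integer coupling matrix $K$ with*
$$\operatorname{loc}(K)=\operatorname{loc}(J),\qquad\gamma(K)\ge1,\qquad\|K\|\le n^{n(n-1)/4}.$$
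*With $h=0$ and $f_i(x)=-x^2/4$, the relaxation (1) preserves $J$.*

If the matrix did not have to be symmetric, the same proof could treat each row separately and would give entries of size at most $n^{n/2}$. Our lower bound shows that the extra factor of order $n$ in the exponent is a real cost of symmetry.

### 3.3. Lower Bound Analysis

We say that a vector $u$ *agrees with* $v$ if $\operatorname{sgn}u(S)=\operatorname{sgn}v(S)$ whenever $v(S)\ne0$. The first lemma turns Håstad's function into an amplifier with a designated input and output.

**Lemma 3.3** (Amplifier). *Let $m$ be a sufficiently large power of two, and let $\rho=\Lambda_m/(m+1)$. There is a vector $v\in\mathbb Z^{m+3}$, with two distinguished entries $v_{\rm in}=-1$ and $v_{\rm out}>0$, such that every real vector $u$ agreeing with $v$ satisfies*
$$|u_{\rm out}|\ge\rho\,|u_{\rm in}|>0.$$

We will fill almost all of a coupling matrix with amplifiers and connect them in series. The identity $K_{ij}=K_{ji}$ carries the output of one row into another.

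The difficulty is to force the rows of $K$ to agree with the intended rows. A state that is unstable at spin $i$ under $J$ might be excluded by a different spin in the relaxation, which would break the series. The next lemma limits the number of rows for which this can happen.

**Lemma 3.4** (Rigidity). *Let $W$ be an integer coupling matrix on $N\ge2$ spins. Let $\mathcal G$ be a nonempty family of at most $N^2$ subsets of $[N]$, each of size at most $k$. Let $P\ge2100(k+1)\lceil\log N\rceil$ be an integer.*

*There is a tie-free integer coupling matrix $J$ on $N+2P$ spins with the following property. If $(K,h,a)$ realizes $\operatorname{loc}(J)$, then for all but at most $8P$ indices $i\in[N]$ there is a number $\kappa_i>0$ such that:*

1. $|a_i|\le\kappa_i$.
2. *If $G\in\mathcal G$, $S\subseteq G\setminus\{i\}$ and $W_i(S)\ne0$, then $\operatorname{sgn}(W_i(S))\,K_i(S)>\kappa_i$.*
3. *There are $s\in\operatorname{loc}(J)$ and $t\notin\operatorname{loc}(J)$, differing only in spin $i$, with $\sigma_i(s)\le2\kappa_i$ and $\sigma_j(t)>0$ for all $j\ne i$.*

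**Remark 3.5.** The exceptional rows depend on the relaxation, so the series must survive the loss of any $8P$ rows. We take $k$ of order $N/\log^2N$. The added spins and the exceptional rows then number only $O(N/\log N)$, while each amplifier gains $(\frac12-o(1))\log N$ bits per entry. With $(\frac12-o(1))N^2$ usable entries, this gives the constant $1/4$.

The two lemmas lead to the main result.

**Theorem 3.6** (Precision theorem). *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$, with*
$$R_n=2^{\frac14n^2\log n-Cn^2\log\log n}.$$
*There is a tie-free integer coupling matrix $J$ on $n$ spins such that every triple $(K,h,a)$ realizing $\operatorname{loc}(J)$ has an entry $K_{ij}\ne0$ with*
$$|a_i|\le|K_{ij}|\le\|K\|/R_n. \tag{3}$$
*For this $i$, there are $s\in\operatorname{loc}(J)$ and $t\notin\operatorname{loc}(J)$, differing only in spin $i$, such that*
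$$\sigma_i(s)\le2\|K\|/R_n,\qquad\sigma_l(t)>0\quad(l\ne i). \tag{4}$$
*In particular:*

1. *Every relaxation with integer couplings that preserves $J$ has $\|K\|\ge R_n$.*
2. *If a relaxation with a common attractor preserves $J$, that attractor has strength at most $\|K\|/R_n$.*
3. *Every real coupling matrix $K$ with $\operatorname{loc}(K)=\operatorname{loc}(J)$ has $\gamma(K)\le\|K\|/R_n$.*

**Remark 3.7.** By Proposition 3.2, the constant $1/4$ is optimal in all three conclusions. The hard instances also have nonempty interior. All local fields of $J$ are nonzero integers, so every coupling matrix $J'$ with $\|J'-J\|<1/n$ has the same minima.

**Remark 3.8.** Concavity and separability enter only through Lemma 3.1. The theorem therefore also covers any continuously differentiable attractor $\mathcal A(x)$ that is even in each coordinate, provided $\operatorname{loc}(J)$ is exactly the set of corners at which all inward derivatives are positive. Those derivatives again have the form (2).

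### 3.4. Consequence for Optimization Algorithms

Consider iterations of the form
$$x^{(T+1)}=\operatorname{Proj}_{\mathbb Q_n}\Big(x^{(T)}-\sum_{u=0}^TD_{T,u}\nabla\mathcal H(x^{(u)})\Big). \tag{5}$$
The matrices $D_{T,u}$ are diagonal and nonnegative, and may depend on the history. We assume that every entry of $\sum_uD_{T,u}$ is at most $\tau$. This includes projected gradient descent with step size $\tau$. It also includes projected ADAM with learning rate $\tau_0$ and denominator offset $\epsilon>0$, where $\tau=\tau_0/\epsilon$.

**Corollary 3.9.** *Let $J$ be as in Theorem 3.6, and let a relaxation $\mathcal H$ preserve $J$. There is a starting corner from which every iteration (5) takes at least $R_n/(2\tau\|K\|)$ steps before rounding the iterate by signs gives a one-flip minimum.*

This is a statement about the conditioning of the continuous landscape. It concerns a worst-case start without random perturbations, and a single discrete flip from that start would reach a minimum.

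## 4. Discussion

**Tuning the Attractor.** Banerjee et al. suggest learning or adapting the attractor while keeping landscape equivalence. Theorem 3.6 limits what this can achieve within (1), even if the couplings and fields are learned as well. For example, the quartic attractor $\frac\beta4x^4-\frac\alpha2x^2$ with $\beta>0$ and $\alpha>3\beta\lambda^2$ has strength $\alpha-\beta\lambda^2>2\alpha/3$. On our instances it must therefore have $\alpha<\frac32\|K\|/R_n$.

**Hardware Precision.** The word-length bound concerns fixed-point couplings, and makes no claim about floating-point encodings. Equation (4) gives a limit that is independent of the encoding: an error of $2\|K\|/R_n$ in one external field can destroy a minimum.

**Typical Instances.** The hard instances are far from random. For independent standard Gaussian couplings, a union bound gives $\gamma(J)\ge2^{-n}/n$ and $\|J\|\le n$ with probability tending to one. In that case $O(n)$ bits suffice.

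**Future Directions.** Our proof counts the stability constraints available on $n$ variables, and uses the fact that each is affine on a facet of the cube. It does not cover auxiliary variables or general higher-order interactions. It would be useful to know how many auxiliary variables are needed to bring the word length down to $O(n\log n)$.

## 5. Conclusion

For attractor-based relaxations on the original variables, the small margin in the landscape equivalence theorem cannot be removed by reweighting the problem or redesigning the attractor. In the worst case, the best attainable relative margin is $2^{-(1/4+o(1))n^2\log n}$, and the set of one-flip minima alone forces this value.

---

# Appendix

## A. Mathematical Proofs

### A.1. Proof of Lemma 3.1

Since $K_{ii}=0$, the function $\mathcal H$ is strictly concave in each coordinate. A strictly concave function on an interval has no interior local minimum. Nor is an endpoint a local minimum if the inward derivative there is at most zero. So every local minimizer is a corner at which all slacks are positive.

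Conversely, suppose that all slacks at a corner are positive. By continuity, the corresponding inward derivatives stay positive nearby, so the corner is a strict local minimizer. ∎

### A.2. Proof of Proposition 3.2

Regard the $\nu=\binom n2$ entries of $K$ above the diagonal as unknowns. For each $s\in\mathbb H_n$ and $i\in[n]$, impose
$$(Ks)_i\ge1,\qquad(Ks)_i=0,\qquad\text{or}\qquad(Ks)_i\le-1,$$
according as $(Js)_i$ is positive, zero or negative. The resulting polyhedron contains $J/\gamma(J)$. It contains no line, because a matrix that annihilates all of $\mathbb H_n$ is zero. It therefore has a vertex $y$.

This vertex solves a nonsingular $\nu\times\nu$ system $Ay=b$. Each row of $A$ has $n-1$ nonzero entries, all equal to $\pm1$, and $b\in\{0,\pm1\}^\nu$. Let $K$ have entries $|\det A|\,y$. Since $|\det A|\ge1$, this point also lies in the polyhedron.

By Cramer's rule, each entry of $K$ is, up to sign, the determinant of an integer matrix whose rows have length at most $\sqrt n$. So $K$ is an integer matrix, and Hadamard's inequality gives $\|K\|\le n^{\nu/2}$. The constraints give $\operatorname{loc}(K)=\operatorname{loc}(J)$ and $\gamma(K)\ge1$. The stated attractor has strength $1/2$, so the last claim follows from Lemma 3.1. ∎

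### A.3. Proof of Lemma 3.3

Let $g$ be the function in Theorem 2.1. For large $m$ we have $\Lambda_m>1$, so $g$ is not constant. Put $y_l=(1+x_l)/2$, and choose a representation with
$$g(x)\Big(b_0+\sum_{l=1}^mb_ly_l\Big)>0\qquad(x\in\mathbb H_m).$$
After a small rational perturbation and a scaling, the coefficients are even integers and $b_1,\dots,b_m$ are nonzero. Negating inputs does not affect Theorem 2.1, so we may also assume that $b_1,\dots,b_m<0$. Define
$$v_{\rm in}=-1,\qquad v_l=b_l\quad(0\le l\le m),\qquad v_{\rm out}=1+\sum_{l=1}^m|b_l|.$$

Let $u$ agree with $v$. The singleton sets show that $u_{\rm in},u_1,\dots,u_m$ are negative. The set $\{1,\dots,m,{\rm out}\}$ then gives
$$u_{\rm out}>U:=\sum_{l=1}^m|u_l|.$$

For $x\in\mathbb H_m$, let $S=\{0\}\cup\{l:x_l=1\}$. The number $v(S)$ is even and nonzero, so both $v(S)$ and $v(S\cup\{{\rm in}\})$ have sign $g(x)$. The same holds for $u$. The average of these two sums of $u$ is
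$$\pi(x)=u_0+\frac{u_{\rm in}}2+\sum_{l=1}^mu_l\frac{1+x_l}2,$$
and it satisfies $g(x)\pi(x)>|u_{\rm in}|/2$.

The linear coefficients of $\pi$ have absolute sum $U/2$. Since $\pi$ takes both signs, its constant term has absolute value less than $U/2$. Multiply $\pi$ by $(m+1)/|u_{\rm in}|$ and round its $m+1$ coefficients to the nearest integers. Rounding changes each value by at most $(m+1)/2$, so all signs are preserved strictly. Theorem 2.1 now gives
$$\Lambda_m\le\frac{(m+1)U}{2|u_{\rm in}|}+\frac12.$$
Hence $u_{\rm out}>U\ge\rho|u_{\rm in}|$. ∎

### A.4. Proof of Lemma 3.4

Let $\ell=\lceil\log N\rceil$ and $d=8\ell$. We call the spins in $[N]$ the *main spins*.

**Step 1: selector sets.** Take a set $E$ consisting of $d$ disjoint layers, each of size $256(k+1)$. For each $j\in[N]$, form $\Gamma(j)\subset E$ by choosing one element from each layer, uniformly and independently. Write $\Gamma(S)=\bigcup_{j\in S}\Gamma(j)$. We claim that some choice satisfies
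$$\big|\Gamma(j)\cap\Gamma\big((G\cup\{i\})\setminus\{j\}\big)\big|<d/4\qquad\text{for all }G\in\mathcal G\text{ and }i,j\in[N]. \tag{6}$$

For a fixed triple $(G,i,j)$, the layers contribute to this intersection independently, each with probability at most $2^{-8}$. The failure probability is thus at most $2^d(2^{-8})^{d/4}\le N^{-8}$. There are at most $N^4$ triples, which proves the claim. Fix such a choice. In particular, $|\Gamma(i)\cap\Gamma(j)|<d/4$ whenever $i\ne j$.

**Step 2: the instance.** The other $2P$ spins form $P$ pairs, called *switches*. One spin of each switch is *active* and may be coupled to main spins. Its partner is coupled only to it. Their mutual coupling is a positive integer larger than the absolute sum of the active spin's other couplings.

The local field of either spin in a switch then has the sign of the other spin. So both are stable exactly when they are equal. The *value* of a switch is the value of its active spin. We use the following switches:

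- selectors $c_e$, for $e\in E$;
- signature switches $p_b,p_b'$ for $0\le b\le\ell$, and $q_b,q_b'$ for $1\le b\le\ell$;
- a reference switch $r$;
- tie-breakers $z_1,\dots,z_9$.

These number $2048(k+1)\ell+4\ell+12\le P$. Any remaining switches are idle and have no couplings to main spins.

Choose distinct codewords $\omega(j)\in\{-1,1\}^\ell$ for $j\in[N]$, and put $M=10+10\max_j\sum_l|W_{jl}|$. We define the remaining couplings by giving the local field of each main spin $j$:
$$\begin{aligned}(Js)_j={}&2M\sum_{e\in\Gamma(j)}c_e+M\Big[\sum_{b=0}^\ell(p_b+p_b')+\sum_{b=1}^\ell\omega_b(j)(q_b+q_b')\Big]\\&+5\sum_{l=1}^NW_{jl}(s_l+r)+\sum_{b=1}^9z_b.\end{aligned}\tag{7}$$
This defines an integer coupling matrix, because $W$ is symmetric with zero diagonal. The right side of (7) is always odd, so $J$ is tie-free. The second line of (7) always has absolute value less than $M$.

Write $L=\operatorname{loc}(J)$, and fix a triple $(K,h,a)$ that realizes $L$.

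**Step 3: probes.** A *probe for* $i\in[N]$ is a state $t$ that satisfies three conditions:

- The two spins of every switch are equal.
- The sum $\sum_{e\in\Gamma(i)}c_e$ is zero. For every other main spin $j$, the sum $\sum_{e\in\Gamma(j)}c_e$ is nonzero and has sign $t_j$.
- All signature pairs satisfy $p_b'=-p_b$ and $q_b'=-q_b$. Moreover, $p_b=q_b=\omega_b(i)$ for $1\le b\le\ell$.

In a probe, the bracket in (7) vanishes for every main spin. The selector sums are even, so
$$|(Jt)_i|<M,\qquad t_j(Jt)_j>3M\quad(j\in[N]\setminus\{i\}). \tag{8}$$
Thus $t\in L$ exactly when $t_i=\operatorname{sgn}(Jt)_i$. Otherwise we call the probe *unstable*. Flipping spin $i$ in a probe gives another probe.

For each $i$, fix a set $X_i\subset\Gamma(i)$ of size $d/2$. By (6), there are probes for $i$ in which the selectors equal to $+1$ are exactly those in $X_i$. In these probes all other main spins equal $-1$.

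**Step 4: an exchange argument.** A *constraint* is a pair $(j,\varepsilon)$, where $j$ is any spin and $\varepsilon=\pm1$. A state $t$ *violates* it if $t_j=\varepsilon$ and $\sigma_j(t)\le0$. There are $2N+4P$ constraints, and $L$ is the set of states that violate none.

Suppose that two probes $t,t'$ have opposite values on some switch. Suppose also that reversing both spins of this switch turns them into states $s,s'\in L$. Then $t$ and $t'$ violate no common constraint.

To see this, assume that both violate $(j,\varepsilon)$. Then $j$ is not in the reversed switch, so all four states have $j$-th coordinate $\varepsilon$. The slack $\sigma_j$ is affine on this facet, and $s+s'=t+t'$. This gives the contradiction
$$0<\sigma_j(s)+\sigma_j(s')=\sigma_j(t)+\sigma_j(t')\le0.$$

Reversing a signature switch changes the field of each main spin by $\pm2M$. By (8), it moves a probe $t$ for $i$ into $L$ whenever the change in the field of $i$ has sign $t_i$. We apply this in two situations.

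*(a) Unstable probes $t$ for $i$ and $t'$ for $i'\ne i$ violate no common constraint.* Choose $b$ with $\omega_b(i)\ne\omega_b(i')$. By symmetry, assume that $\omega_b(i)=1$. The probes have opposite values on each of the following switches, and reversing it has the effect shown.

| Switch reversed | $p_b$ | $p_b'$ | $q_b$ | $q_b'$ |
|---|---|---|---|---|
| Change in $(Jt)_i$ | $-2M$ | $+2M$ | $-2M$ | $+2M$ |
| Change in $(Jt')_{i'}$ | $+2M$ | $-2M$ | $-2M$ | $+2M$ |

One column has the signs $(t_i,t'_{i'})$. Reversing that switch moves both probes into $L$.

*(b) Let $U_i^\varepsilon$ be the set of unstable probes for $i$ with $t_i=\varepsilon$ and $p_0=-\varepsilon$. A member of $U_i^+$ and a member of $U_i^-$ violate no common constraint.* Here reversing $p_0$ moves both into $L$.

**Step 5: almost every spin enforces its own stability.** We first show that $U_i^\varepsilon$ is nonempty and that no main spin other than $i$ is constant on it. Take a probe whose positive selectors are $X_i$, with $r=1$, $t_i=\varepsilon$, $p_0=-\varepsilon$, and all $z_b=-\varepsilon$. Its field at $i$ is $-9\varepsilon$, so it lies in $U_i^\varepsilon$. Now reverse all selectors, the switch $r$, and all main spins other than $i$. The result is again a probe with field $-9\varepsilon$ at $i$, so it also lies in $U_i^\varepsilon$.

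Let $\mathcal C_i$ be the set of constraints violated by at least one unstable probe for $i$. By (a), the sets $\mathcal C_i$ are pairwise disjoint. By (b), each has at least two elements. There are $2N+4P$ constraints in all, so at most $4P$ of these sets have more than two elements. At most $4P$ of them contain a constraint of a switch spin.

Discard these at most $8P$ indices, and fix any remaining $i$. By (b), all members of $U_i^\varepsilon$ violate one and the same constraint. Its spin is a main spin that is constant on $U_i^\varepsilon$, so the constraint is $(i,\varepsilon)$. Hence
$$\mathcal C_i=\{(i,+1),(i,-1)\}. \tag{9}$$

Write $F(t)=(Kt+h)_i$. Let $t$ be any probe for $i$, and let $\varepsilon=\operatorname{sgn}(Jt)_i$. Neither $\varepsilon$ nor $F(t)$ depends on $t_i$. Setting $t_i=\varepsilon$ gives a state of $L$, so $a_i+\varepsilon F(t)>0$. Setting $t_i=-\varepsilon$ gives an unstable probe, so $a_i-\varepsilon F(t)\le0$ by (9). Together these give
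$$\operatorname{sgn}\big((Jt)_i\big)F(t)>0,\qquad|F(t)|\ge|a_i|\qquad\text{for every probe }t\text{ for }i. \tag{10}$$

**Step 6: bounding the contribution of the switches.** Row $K_i$ may have arbitrary couplings to the switches. We must separate these from its couplings to the main spins.

From now on, set $r$, $p_0$ and all idle switches to $+1$. Apart from $t_i$, a probe for $i$ is then determined by $z$ and by the set $X$ of positive selectors. Let $S_X$ be the set of main spins other than $i$ that equal $+1$. Then
$$(Jt)_i=10W_i(S_X)+\sum_{b=1}^9z_b,\qquad F(t)=\Phi(X)+2K_i(S_X)+\sum_{b=1}^9\mu_bz_b. \tag{11}$$
Here $\Phi$ is an affine function of the indicator vector of $X$, and $\mu_b$ is the sum of the two entries of $K_i$ on the switch $z_b$. Define $\kappa_i=\frac19\sum_b\mu_b$.

Call $X$ *null* if it defines a probe for $i$ with $S_X=\emptyset$. For example, $X_i$ is null. Let $X$ be null, and average (10) over all $z$ with $\sum_bz_b=1$. Each $z_b$ has mean $1/9$, so $\kappa_i+\Phi(X)$ is positive and at least $|a_i|$. Averaging over all $z$ with $\sum_bz_b=-1$ gives the same for $\kappa_i-\Phi(X)$. Therefore
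$$\kappa_i>0,\qquad|\Phi(X)|+|a_i|\le\kappa_i\quad\text{for every null }X. \tag{12}$$
This proves conclusion 1.

For conclusion 2, let $G\in\mathcal G$ and $S\subseteq G\setminus\{i\}$. Put
$$Y=\Gamma(S)\setminus\Gamma(i),\qquad X=X_i\cup Y.$$
By construction, $|\Gamma(i)\cap X|=d/2$. By (6), $|\Gamma(j)\cap X|$ exceeds $3d/4$ for $j\in S$ and is less than $d/4$ for main spins $j\notin S\cup\{i\}$. So $X$ defines a probe with $S_X=S$.

Divide the layers into four groups of $d/4$ layers, and split $Y$ accordingly into $Y_1,\dots,Y_4$. Each set $X_i\cup Y_u$ meets $\Gamma(i)$ in $d/2$ elements. It meets every other $\Gamma(j)$ in fewer than $d/4+d/4$ elements. These four sets are therefore null. Since $\Phi$ is affine, (12) gives
$$|\Phi(X)|=\Big|\sum_{u=1}^4\Phi(X_i\cup Y_u)-3\Phi(X_i)\Big|\le7\kappa_i.$$

Suppose that $\varepsilon=\operatorname{sgn}W_i(S)\ne0$, and set every $z_b=-\varepsilon$. Since $W_i(S)$ is an integer, the field $(Jt)_i=10W_i(S)-9\varepsilon$ has sign $\varepsilon$. By (10) and (11),
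$$2\varepsilon K_i(S)>9\kappa_i-\varepsilon\Phi(X)\ge2\kappa_i.$$
This proves conclusion 2.

For conclusion 3, consider the probes with selector set $X_i$, with $\sum_bz_b=1$, and with spin $i$ equal to $+1$. They all lie in $L$. By (12), their mean slack at $i$ is $a_i+\Phi(X_i)+\kappa_i\le2\kappa_i$. Let $s$ be one whose slack is at most this mean, and obtain $t$ by flipping spin $i$. Then $t$ is an unstable probe, and (9) gives $\sigma_j(t)>0$ for every $j\ne i$. ∎

### A.5. Proof of Theorem 3.6

**Parameters.** Choose a power of two $m$ with $n/(2\log^2n)<m\le n/\log^2n$, and set
$$k=m+3,\qquad P=2100(k+1)\lceil\log n\rceil,\qquad N=n-2P,\qquad D=8P,\qquad N'=N-D-2.$$
Then $P$ and $D$ are $O(n/\log n)$. For large $n$ we have $N'>D$. Let $v$ and $\rho$ be as in Lemma 3.3.

**The matrix $W$.** For each $i\le N'$, divide the positions to the right of the diagonal in row $i$ as follows:

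- Positions $i+1,\dots,i+D+1$ are the *links*.
- Position $i+D+2$ is the *base*.
- Among the other $N'-i$ positions, choose $b_i=\lfloor(N'-i)/k\rfloor$ disjoint *blocks* of size $k$.

Fill these rows in increasing order of $i$, always keeping $W$ symmetric. Before each assignment, let $T$ be one more than the largest absolute value assigned so far, with $T=1$ at the start. In row $i$, first give the base the value $T$. Then give each block in turn the vector $Tv$. Finally, give all links the value $-T$. All unassigned entries are zero.

Let $\mathcal G$ consist of all blocks and all two-element subsets of $[N]$. There are at most $N^2/2$ sets of each kind. Let $J$ be the matrix on $n=N+2P$ spins given by Lemma 3.4.

Fix a triple $(K,h,a)$ that realizes $\operatorname{loc}(J)$. Call $i$ *rigid* if the three conclusions of Lemma 3.4 hold for it. At most $D$ indices in $[N]$ are not rigid.

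**Growth within a row.** In a rigid row $i$, the vector $K_i$ agrees with $W_i$ on every block of that row, and on every pair of positions in $[N]\setminus\{i\}$. Agreement on a pair $\{j,l\}$ gives
$$W_{ij}W_{il}<0\ \text{ and }\ |W_{ij}|<|W_{il}|\quad\Longrightarrow\quad0<|K_{ij}|<|K_{il}|. \tag{13}$$

Let $i\le N'$ be rigid, and write $\phi_i=|K_{i,i+D+2}|$ for the size of its base. Conclusion 2 of Lemma 3.4 gives $\phi_i>\kappa_i>0$.

In $W$, the base and the block outputs are positive, while the block inputs and the links are negative. So (13) takes us from the base to the first input, from each output to the next input, and from the last output to any link. If $b_i=0$, it takes us from the base directly to any link. Within each block, Lemma 3.3 gains a factor of $\rho$. Hence
$$|K_{ii'}|\ge\rho^{b_i}\phi_i\qquad(i<i'\le i+D+1). \tag{14}$$

**Growth between rows.** Let $i<i'$ be consecutive rigid indices in $[N']$. Then $i'-i\le D+1$, so $W_{ii'}$ is a link of row $i$. The base of row $i'$ is positive and was assigned later, so it is larger in absolute value. Apply (13) in row $i'$, then the symmetry of $K$, then (14):
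$$\phi_{i'}>|K_{i'i}|=|K_{ii'}|\ge\rho^{b_i}\phi_i.$$

Let $i_0$ be the first rigid index. Chain these inequalities, and apply (14) in the last rigid row of $[N']$. This gives
$$\|K\|\ge\rho^B\phi_{i_0},\qquad B=\sum_{\text{rigid }i\le N'}b_i.$$

**The exponent.** Each non-rigid row has at most $N/k$ blocks. Therefore
$$B\ge\frac{N'(N'-1)}{2k}-N'-\frac{DN}k=\frac{n^2}{2k}\Big(1-O\Big(\frac1{\log n}\Big)\Big).$$
Also,
$$\log\rho=\tfrac12m\log m-O(m)=\tfrac k2\big(\log n-O(\log\log n)\big).$$
Multiplying these estimates gives $B\log\rho\ge\frac14n^2\log n-Cn^2\log\log n$ for an absolute constant $C$. Hence
$$|a_{i_0}|\le\kappa_{i_0}<\phi_{i_0}\le\|K\|/R_n.$$
This proves (3). Conclusion 3 of Lemma 3.4, applied to $i_0$, gives (4).

Statements 1 and 2 follow from (3) and Lemma 3.1. For statement 3, note that $K\ne0$ because $\operatorname{loc}(J)\ne\mathbb H_n$. The triple with $h=0$ and every $a_i=\gamma(K)$ realizes $\operatorname{loc}(K)=\operatorname{loc}(J)$, so (3) bounds $\gamma(K)$. ∎

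### A.6. Proof of Corollary 3.9

Take $i$, $s$ and $t$ from (4), and start the iteration at $t$.

For $j\ne i$, the quantity $-t_j\partial_j\mathcal H$ is affine along the edge from $t$ to $s$ and positive at both ends. Every gradient evaluated on this edge therefore pushes coordinate $j$ outward, and the projection returns it to $t_j$. By induction, all iterates stay on the edge.

Since $t\notin\operatorname{loc}(J)$ and its other slacks are positive, we have $\sigma_i(t)\le0$. Equivalently, $s_i(Ks+h)_i\ge a_i>0$. Evenness and concavity give $|f_i'|\le a_i$ on $[-1,1]$. Thus, everywhere on the edge,
$$|\partial_i\mathcal H|\le|(Ks+h)_i|+a_i=\sigma_i(s)\le2\|K\|/R_n.$$

Each step therefore moves $x_i$ by at most $2\tau\|K\|/R_n$. The rounded iterate remains $t$ until $x_i$ has moved a distance of at least $1$, which takes at least $R_n/(2\tau\|K\|)$ steps. ∎
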